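# Output Feedback MPC with Self-Tuning Tubes: Sharp Rates under Hard Constraints and Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive tube scheme is developed for constrained linear systems in observable canonical form with unknown, possibly drifting parameters. The bounded disturbances are arbitrary, but do not react to the controller's random probing. The plants are assumed to be stabilizable and identifiable from their impulse responses. The constraints must be satisfiable with a positive margin, both robustly over the initial uncertainty set and for each plant when it is known. The drift per step is at most $\nu/\log((t+3)/\delta)$, with $\nu$ small and known. Then, with probability $1-\delta$, the constraints hold at all times, and the state norm exceeds the best ultimate bound of the known plant, under the original constraints, by $O((\log\log t/t)^{1/4}+\nu^{1/5})$ for fixed $\delta$. Both terms are optimal in the worst case, and a vanishing excess bound cannot in general hold with probability one. Under an additional terminal set condition, the constraints hold surely, and the same rate is obtained relative to known-plant controllers that respect the terminal set.

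**Index Terms.** Model predictive control (MPC), adaptive control, output feedback, constrained control, time-varying systems.

## I. Introduction

Tube-based model predictive control (MPC) enforces hard constraints by reserving room for disturbances and estimation errors [1], [2]. Uncertain parameters require further room, and adaptation is meant to win it back. This raises two questions: how much can be recovered, and how fast?

Dey and Bhasin [3] developed an output feedback MPC whose tubes and terminal ingredients follow an adaptive observer. For time-invariant plants, and without a common quadratically stabilizing gain, their Theorems 2 and 3 give recursive feasibility and a bound of the form

$$\|x_t\|\le c_1c_2^t+c_3,\qquad c_2\in(0,1),\tag{1}$$

where the initial condition has been absorbed into $c_1$. The offset $c_3$ depends on the parameter uncertainty, and is not compared with what the known plant permits. A state feedback counterpart is given in [4].

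Other results address parts of these questions. With state feedback and a common gain, set-membership MPC achieves a finite disturbance gain [5]. For independent, identically distributed disturbances and measured states, [6] proves high-probability feasibility and non-asymptotic state bounds. In a similar setting, [7] obtains $\tilde O(T^{2/3})$ regret against safe linear policies and a particular robust MPC. Drifting parameters are treated in [8], with soft state constraints and cumulative bounds. Without hard constraints, Sokolov [9] recovers known-parameter worst-case guarantees asymptotically, and regret bounds under arbitrary disturbances are given in [10], [11].

In this paper, the smallest offset in (1) is identified and approached at the optimal rate, uniformly in time, and the plant is allowed to drift. Controllers designed for exactly known models run in virtual loops driven by the observer innovation. Their weighted average is the center of a tube whose radius is proportional to the parameter error. Compared with [3], the result additionally requires a positive margin and identifiability, and the performance guarantee is probabilistic.

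Several ingredients are borrowed. Correlation with a random test signal under arbitrary noise goes back at least to [12] and is used in [10]. Convex mixing of constrained controllers appears in [13], slow transitions between safe policies in [7], and tracking of counterfactual trajectories in [14]. The monitor in Sec. IV-C is a safety filter in the sense of [15], built from the observer and terminal set of [3]. The iterated-logarithm lower bound follows an idea from sequential testing [16].

The main results, under the assumptions of Sec. II, are the following.

- With high probability, the constraints hold and the best known-plant ultimate bound is approached at the rate $(\log\log t/t)^{1/4}$, up to a drift term $\nu^{1/5}$. The benchmark includes all nonlinear, even discontinuous, laws under the untightened constraints (Theorem 1).
- Under a strict form of the terminal conditions of [3], the constraints hold surely, with the same rate for a correspondingly restricted benchmark (Theorem 2).
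- Both terms of the rate are optimal in the worst case, and the failure probability cannot be removed (Theorem 3).

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball. The Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$, and $\mathbb I_p^q=\{p,\dots,q\}$. A term $O(a)$ has norm at most a constant times $a$.

## II. Problem Statement

Consider the realization of [3], with time-varying parameters:

$$x_{t+1}=A_tx_t+B_tu_t+d_t,\qquad y_t=Cx_t,\tag{2}$$

$$A_t=S+\mathcal A_tC,\qquad C=[\,I_q\;\;0\,],\qquad S=\begin{bmatrix}0&I_{n-q}\\0&0\end{bmatrix}.$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$, and $S^n=0$. Write $\psi_t=[A_t\;B_t]$ and $z_t=(x_t,u_t)$. The constraint is $z_t\in\mathbb Z$, where $\mathbb Z$ is compact and convex. The disturbance set $\mathbb D$ is compact and convex and contains $r_D\mathbb B$ for some $r_D>0$. The known parameter sets $\Psi_0\subseteq\Psi$ are compact and need not be convex.

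Fix $\delta\in(0,1/2]$ and $\nu\ge0$, both known to the controller. A *scenario* is a deterministic choice of $x_0\in\mathbb X_0$, $d_t\in\mathbb D$ and $\psi_t\in\Psi$ such that $\psi_0\in\Psi_0$ and

$$\|\psi_{t+1}-\psi_t\|\le\frac{\nu}{\log((t+3)/\delta)}.\tag{3}$$

The setting of [3] is $\nu=0$, $\Psi=\Psi_0$. For $\nu>0$, the total parameter variation may be infinite. Probabilities refer only to the controller's own random signals.

A *law* is a sequence of Borel maps from output histories to inputs. A *design* for $\psi$ is an initial state together with a law that keeps the constant plant $\psi$ in $\mathbb Z$ for all disturbances in $\mathbb D$. Any feasible known-parameter output feedback tube MPC [2] provides one, with the input set to zero on histories where its optimization is infeasible. A design is *$\mu$-strict* if it keeps $z_t\in\mathbb Z\ominus\mu\mathbb B$.

**Assumption 1.** There is $\mu>0$ such that:

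(a) some law $\pi^0$ keeps $z_t\in\mathbb Z\ominus\mu\mathbb B$ for every constant plant in $\Psi_0$, every $x_0\in\mathbb X_0$ and all disturbances in $\mathbb D\oplus\mu\mathbb B$;

(b) every $\psi\in\Psi$ is stabilizable and has a $\mu$-strict design.

With $\mu=0$, part (a) only says that robust constraint satisfaction is possible, which is a conclusion of [3]. If $\Psi=\Psi_0$, the strict designs in (b) are supplied by $\pi^0$.

A stabilizing gain and its quadratic Lyapunov function remain valid on a neighborhood of a plant. A finite cover of $\Psi$ therefore gives gains $K(\psi)$ and constants $c_K$ and $\beta\in(0,1)$ with

$$\|K(\psi)\|\le c_K,\qquad\|(A+BK(\psi))^i\|\le c_K\beta^i\qquad\forall\,\psi\in\Psi,\ i\ge0.\tag{4}$$

Let $H(\psi)=[H_1\;\cdots\;H_{2n}]$, where $H_j=CA^{j-1}B$.

**Assumption 2.** There is $c_H$ such that $\|\psi-\psi'\|\le c_H\|H(\psi)-H(\psi')\|$ for all $\psi,\psi'\in\Psi$.

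**Lemma 1.** Assumption 2 holds if $q$ divides $n$ and all plants in $\Psi$ are controllable.

*Proof:* See Appendix A.

Performance is measured by a convex Lipschitz function $\ell$, for example $\ell(z)=\|x\|$. The *cost* of a design is the supremum of $\ell(z_t)$ over all times and disturbances. Let $J^*(\psi)$ be the infimum of the costs of all designs for $\psi$. This quantity bounds from below the offset in (1), even for a controller that knows the plant.

**Lemma 2.** Suppose a design for $\psi$ achieves $\limsup_t\ell(z_t)\le c_3$ for every disturbance sequence in $\mathbb D$. Then $c_3\ge J^*(\psi)$.

*Proof:* See Appendix A.

The objective is to satisfy the constraints while making $\ell(z_t)-J^*(\psi_t)$ as small as possible at every time.

## III. Adaptive Observer with Correlation-Based Identification

### A. Epochs and probing signals

The scheme has tuning constants $1\le\kappa_1\le\kappa_2$, $0<\bar\eta\le\min\{1/\kappa_2,1/(2n)\}$, $\Gamma\ge1$ and $0<\omega\le1/4$. The proofs fix them in this order. For $\nu\le\nu_0\triangleq\omega\bar\eta^5/(4\Gamma)$ and $k\ge0$, define

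$$\eta_k=\max\Big\{2^{-k}\bar\eta,\ \Big(\frac{4\Gamma\nu}{\omega}\Big)^{1/5}\Big\},\qquad\Lambda_k=\log\frac{k+3}{\delta},\qquad N_k=\lceil\Gamma\Lambda_k\eta_k^{-4}\rceil.\tag{5}$$

Epoch $k$ consists of the times $t_k\le t<t_{k+1}$, where $t_0=0$ and $t_{k+1}=t_k+2N_k$. Note that $\eta_0=\bar\eta$, $\eta_k/2\le\eta_{k+1}\le\eta_k$ and $N_k\ge1/\eta_k\ge2n$. Since $t_k\ge k$, (3) gives

$$\|\psi_t-\psi_{t_k}\|\le2N_k\nu/\Lambda_k\le\omega\eta_k,\qquad t\in\mathbb I_{t_k}^{t_{k+1}}.\tag{6}$$

The controller draws a *probe* $\sigma_t$, uniform on $\{-1,1\}^m$, and a *mask* $\zeta_t$, uniform on $[-1,1]^q$. All these variables are independent. In epoch 0 it applies

$$u_t=\pi^0(y_0,\dots,y_t)+\eta_0\sigma_t.\tag{7}$$

### B. Adaptation law

At the end of epoch $k$, define for any signal $a$

$$\langle a\rangle_j=\frac1{N_k}\sum_{s=t_k}^{t_k+N_k-1}a_{s+j}\sigma_s^\top,\qquad j\in\mathbb I_0^{2n}.$$

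Let $\mathcal Y_k=[\langle y\rangle_1\;\cdots\;\langle y\rangle_{2n}]$. Let $\mathcal U_k$ be block upper triangular, with block $(i,j)$ equal to $\langle u\rangle_{j-i}$ for $1\le i\le j\le2n$. The next estimate is

$$\hat\psi_{k+1}\in\arg\min_{\psi}\|\mathcal Y_k-H(\psi)\mathcal U_k\|,\tag{8}$$

where $\psi$ ranges over a fixed finite $N_k^{-1/2}$-net in $\Psi$, and ties are broken in a fixed order.

### C. Observer

In epoch $k\ge1$, write $\hat\psi_k=[\hat A_k\;\hat B_k]$ and $\hat A_k=S+\hat{\mathcal A}_kC$. Starting from $\hat x_{t_1}=0$, run

$$v_t=y_t+\eta_k\zeta_t-C\hat x_t,\qquad\hat x_{t+1}=\hat A_k\hat x_t+\hat B_ku_t+\hat{\mathcal A}_kv_t.\tag{9}$$

A discontinuous law could react strongly to a small probe and make $\mathcal U_k$ ill-conditioned. The mask prevents this. The probe's direct effect on $v_t$ is only of order $\eta_k^2$, and it is hidden by a mask of size $\eta_k$.

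## IV. Output Feedback MPC with Self-Tuning Tubes

### A. Tube parameterization

A *virtual loop* $j$ has a law $\pi^j$, a state $\xi_t^j$ and a gain $\rho_t^j\in[0,1]$. In epoch $k$ it evolves as

$$y_t^j=C\xi_t^j+\rho_t^jv_t,\qquad\xi_{t+1}^j=\hat A_k\xi_t^j+\hat B_ku_t^j+\rho_t^j\hat{\mathcal A}_kv_t,\tag{10}$$

where $u_t^j$ is obtained by applying $\pi^j$ to the history of $y^j$.

Generation $k\ge1$ consists of two loops. One uses a chosen design $\mathcal P_k$ for $\hat\psi_k$, and the other a $\mu$-strict design for $\hat\psi_k$. Both designs are selected as functions of $k$ and $\hat\psi_k$. The loops run during epochs $k$ and $k+1$. Each starts with $\xi^j_{t_k}$ equal to the initial state of its design, and uses

$$\rho_t^j=(1-\kappa_1\eta_k)\min\{1,(t-t_k)/N_k\}.\tag{11}$$

Generation 0 runs during epoch 1. Both of its loops continue $\pi^0$ from the history $y_0,\dots,y_{t_1-1}$, with $\xi^j_{t_1}=0$ and $\rho^j_t=1$. One of them is designated strict.

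In epoch $k\ge1$, generation $k$ has total weight $\max\{0,(t-t_k)/N_k-1\}$, and generation $k-1$ has the remainder of a unit weight. Within generation $i$, the strict loop receives the fraction $\kappa_2\eta_i$. With the resulting weights $\lambda_t^j$, the input is

$$u_t=\sum_j\lambda_t^ju_t^j+K(\hat\psi_k)\Big(\hat x_t-\sum_j\lambda_t^j\xi_t^j\Big)+\eta_k\sigma_t.\tag{12}$$

**Algorithm 1.**

1. Apply (7) during epoch 0.
2. At each $t_k$, $k\ge1$, compute $\hat\psi_k$ from (8) and start generation $k$.
3. During epoch $k$, run (9) and (10) and apply (12).

At most four laws are evaluated per step. Successive designs need no compatibility condition such as Criterion 1 of [3].

### B. Recursive feasibility and stability analysis

Let $\mathcal G_k$ be the event that $\|\hat\psi_i-\psi_t\|\le\eta_i$ for all $i\in\mathbb I_1^k$ and $t\in\mathbb I_{t_i}^{t_{i+1}}$. It is determined by the random signals before $t_k$, and $\mathcal G_0$ is the sure event.

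**Lemma 3.** Under Assumption 1, $\kappa_1,\kappa_2,\bar\eta$ can be chosen so that the following holds on $\mathcal G_k$, for all values of the remaining random signals and all $t<t_{k+1}$.

1. $z_t\in\mathbb Z$.
2. The signals $(y^j,u^j)$ of each loop belong to a closed-loop trajectory $z^j$ of its design, with disturbances in $\mathbb D$. For generation 0, the trajectory is one of those in Assumption 1(a).
3. In epoch $i\ge1$, $z_t-\sum_j\lambda_t^jz_t^j=O(\kappa_1\eta_i)$.

**Lemma 4.** Under Assumption 1, $J^*$ is Lipschitz on $\Psi$.

*Proof of Lemmas 3 and 4:* See Appendix B.

**Lemma 5.** Under Assumptions 1 and 2, $\Gamma$ and $\omega$ can be chosen so that $\Pr(\bigcap_k\mathcal G_k)\ge1-\delta$ in every scenario.

*Proof:* See Appendix C.

Define the rate

$$r_t=\left(\frac{\log\big(\delta^{-1}\log(t+16)\big)}{t+1}\right)^{1/4}+\nu^{1/5}.\tag{13}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. There are tuning constants and a constant $c$, independent of $\delta$, $\nu$ and the scenario, with the following property. For $\nu\le\nu_0$ and every scenario, Algorithm 1 ensures, with probability at least $1-\delta$ and simultaneously for all $t$:

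1. $z_t\in\mathbb Z$. Any MPC used as a design that is recursively feasible for its own exactly known model remains feasible in its virtual loop.
2. If each $\mathcal P_k$ has cost at most $J^*(\hat\psi_k)+\eta_k$, then
$$\ell(z_t)\le J^*(\psi_t)+c\,r_t.\tag{14}$$
3. Suppose instead that $\mathcal P_k=\mathcal P(\hat\psi_k)$ for a family of designs with the following fading memory property. For some $c_P$ and $\beta_P\in(0,1)$, any trajectories $z$ of $\mathcal P(\psi)$ and $z'$ of $\mathcal P(\psi')$, each started at or before time $s\le t$, satisfy
$$\|z_t-z_t'\|\le c_P\Big(\beta_P^{t-s}+\|\psi-\psi'\|+\max_{s\le i<t}\|d_i-d_i'\|\Big).\tag{15}$$
Then $\|z_t-z_t^*\|\le c\,r_t$, with $c$ also depending on $c_P,\beta_P$. Here $z_t^*$ is the value at time $t$ of the trajectory of the frozen design $\mathcal P(\psi_t)$, started at time 0 and driven by the actual disturbance.

*Proof:* See Appendix D.

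**Remark 1.** For $\nu=0$ and $\ell(z)=\|x\|$, (14) gives (1), on the same event, for every $c_3>J^*(\psi_0)$ and a suitable $c_1$. Lemma 2 excludes $c_3<J^*(\psi_0)$ for every law that robustly satisfies the constraints.

**Remark 2.** For $\nu=0$, part 3 says that the adaptive loop converges to the known-plant loop along the actual disturbance sequence. In particular, it converges to the origin whenever that loop does.

### C. Sure constraint satisfaction

Let $\mathbb Z=\mathbb X\times\mathbb U$ and $\Psi=\Psi_0$. Fix a Schur matrix $F$ with the same structure as $A_t$, a model $\bar\psi=[\bar A\;\bar B]\in\Psi$ and a vector $\bar x_0$. The observer of [3] with frozen estimates is

$$\bar x_{t+1}=F\bar x_t+(\bar A-F)x_t+\bar Bu_t.\tag{16}$$

It is implementable because $(\bar A-F)x_t$ depends only on $y_t$. If the constraints have held before time $t$, then $x_t-\bar x_t$ belongs to

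$$\mathbb E_t=F^t(\mathbb X_0-\bar x_0)\oplus\bigoplus_{i<t}F^i\big(\mathbb D\oplus\{(\psi-\bar\psi)z:\psi\in\Psi,\ z\in\mathbb Z\}\big).$$

**Assumption 3.** There are an integer $T_0\ge1$, a gain $\bar K$ and a compact convex set $\mathbb T$ such that, for $t\ge T_0$,

$$\mathbb T\oplus\mathbb E_t\subseteq\mathbb X,\qquad\bar K\mathbb T\subseteq\mathbb U,\qquad(\bar A+\bar B\bar K)\mathbb T\oplus(\bar A-F)\mathbb E_t\subseteq\mathbb T.\tag{17}$$

Moreover, the trajectories in Assumption 1(a) satisfy $\bar x_t\in\mathbb T\ominus\mu\mathbb B$ for $t\ge T_0$.

The hypotheses of [3, Theorem 3] give Assumptions 1 and 3 with $\mu=0$. In that case $T_0$ is the prediction horizon, $\mathbb T$ is the initial terminal set, and $\pi^0$ follows the initial tube and then the terminal gain.

Call a design *monitored* if, from some fixed initial filter state, (16) stays in $\mathbb T$ along all its trajectories. Strict monitored designs must also keep it in $\mathbb T\ominus\mu\mathbb B$. They are obtained by continuing $\pi^0$ from time $T_0$. Let $J^*_{\mathbb T}$ be the infimum of the cost over monitored designs.

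Run Algorithm 1 with monitored designs and add the following test. For $t\ge T_0$, accept the proposed input only if it lies in $\mathbb U$ and gives $\bar x_{t+1}\in\mathbb T$. From the first rejection onward, apply $u_t=\bar K\bar x_t$.

**Theorem 2.** Under Assumptions 1–3, with suitable tuning constants and $\nu\le\nu_0$, the monitored algorithm satisfies $z_t\in\mathbb Z$ for all $t$, in every scenario and for every value of the random signals. Theorem 1 holds for it with $J^*_{\mathbb T}$ in place of $J^*$.

*Proof:* See Appendix E.

**Remark 3.** Sure constraint satisfaction does require a restricted benchmark. Consider $x_{t+1}=Bu_t+d_t$ with $B\in[1,5/4]$, $x_0=0$, $|d_t|\le1$, $\mathbb Z=[-2,2]^2$ and $\ell=|u-2|$. Then $J^*=1$ at $B=1$. For $B=5/4$ and independent uniform disturbances on $[-1,1]$, almost sure constraint satisfaction forces $u_t\le4/5$ almost surely. On each finite horizon, the data for $B=1$ and uniform disturbances on $[-1/2,1/2]$ are absolutely continuous with respect to the former data, because $|u_t|/4\le1/2$. Hence $\ell(z_t)\ge6/5$ for all $t$, almost surely, in this case too.

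### D. Optimality of the rates

Consider the fully measured plant

$$x_{t+1}=\operatorname{diag}(a_t,0,0)\,x_t+\big[\,1\;\;\tfrac1{16}\;\;-\tfrac1{16}\,\big]^\top u_t+d_t,\qquad a_t\in[0,\tfrac14],\tag{18}$$

with $\Psi_0=\Psi$, $x_0=0$, $\mathbb D=[-1,1]^3$, $\mathbb Z=[-4,4]^4$ and $\ell=\|x\|_\infty$. Assumptions 1–3 hold with $\pi^0=0$, $F=\bar A=0$, $\bar K=0$ and $\mathbb T=[-2,2]^3$. The law $u=-ax^{(1)}$ shows that

$$J^*\le J^*_{\mathbb T}\le1+a/16.\tag{19}$$

Given a deterministic sequence $\varepsilon_t\ge0$, call a run *successful* if $z_t\in\mathbb Z$ and $\ell(z_t)\le J^*(\psi_t)+\varepsilon_t$ for all $t$.

**Theorem 3.** There is $\theta>0$ such that no causal randomized controller for (18) succeeds in every scenario with probability at least $p$ in any of the following cases:

(a) $\nu=0$, $p=1/2$, and $\varepsilon_t\le\theta(\log\log t/t)^{1/4}$ for all large $t$;

(b) $0<\nu\le1$, $p=1/2$, and $\varepsilon_t\le\theta\nu^{1/5}$ for all large $t$;

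(c) $\nu=0$, $p=1$, and $\varepsilon_t\to0$.

The same holds with $J^*_{\mathbb T}$ in place of $J^*$.

*Proof:* See Appendix F.

**Remark 4.** The logarithm in (3) is needed. The parameter paths used for (b) with $\nu=1$ have arbitrarily small maximal speed. Under any constant positive speed limit, the excess therefore cannot be kept below $\theta$ for all large $t$ with probability $1/2$.

## V. Examples and Discussion

The example of [3] has transfer functions $(4s+b)/(s^2-as-0.2)$, with $a\in[-1.3,-1.1]$ and $b\in[-3.6,-3]$. The zero lies in $[0.75,0.9]$, where the denominator is positive. All these plants are controllable, so Assumption 2 holds by Lemma 1.

For an example with drift, let $n=m=q=2$ and $A=2I$, and let $B$ be the rotation by an unknown angle $\vartheta$. Take $\mathbb X_0=\mathbb D=\mathbb B$ and $\mathbb Z=1.1\mathbb B\times3\mathbb B$. Let $\Psi$ contain all angles and $\Psi_0$ those with $|\vartheta|\le0.01$. No gain stabilizes both $B$ and $-B$, because the traces of $2I\pm BK$ sum to 8.

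Nevertheless, Assumption 1 holds with $\mu=0.01$, the initial law $u=-2x$ and the designs $u=-2B^\top x$. Assumption 2 holds since $H_1=B$. For $\nu\le\nu_0$, Theorem 1 gives constraint satisfaction and $\|x_t\|\le1+c\,r_t$ with probability at least $1-\delta$, even if the actuator direction completes infinitely many turns.

The constants have not been optimized and may be large. No efficiency claim is made for the search (8) or for computing nearly optimal nonlinear designs. Parts 1 and 3 of Theorem 1 do not require optimal designs.

## VI. Conclusion

For identifiable, stabilizable plants whose constraints can be met with a margin, the offset in adaptive output feedback MPC can be reduced, with high probability, to its known-plant optimum. The worst-case excess is of order $(\log\log t/t)^{1/4}$ for learning and $\nu^{1/5}$ for slow drift. A terminal set monitor makes the constraints sure, at the price of a restricted benchmark. The case of zero margin and the dependence of the constants on the dimension are not settled here.

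## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $n=lq$, and split $\mathcal A$ and $B$ into blocks $\mathcal A_i$ and $B_i$ of $q$ rows. Then

$$H_j=\sum_{i=1}^l\mathcal A_iH_{j-i}+B_j,\qquad j\ge1,$$

where $H_j=0$ for $j\le0$ and $B_j=0$ for $j>l$. Hence $[H_{l+1}\cdots H_{l+n}]=[\mathcal A_l\cdots\mathcal A_1]\mathcal H$, where $\mathcal H=(H_{i+j-1})_{i\le l,\,j\le n}$.

The matrix $\mathcal H$ is the product of the $l$-step observability matrix, which is block triangular with identity diagonal, and the controllability matrix. It has full row rank, uniformly on the compact set $\Psi$. Subtracting the identities for two plants gives $\mathcal A-\mathcal A'=O(\|H(\psi)-H(\psi')\|)$. The equations with $j\le l$ then give the same bound for $B-B'$. ∎

*Lemma 2.* Suppose $c_3<\gamma<J^*(\psi)$. After any finite disturbance string, the current state and the continuation of the law form a design. Its cost exceeds $\gamma$, so some finite extension of the string produces $\ell(z_t)>\gamma$. Append one more disturbance value and repeat. The resulting sequence has $\limsup_t\ell(z_t)\ge\gamma$, a contradiction. ∎

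## Appendix B. Proofs of Lemmas 3 and 4

In this appendix, the constants in $O(\cdot)$ depend on the problem data but not on the tuning constants. Write $\eta(t)=\eta_i$ for $t$ in epoch $i$.

*Lemma 3.* In epoch 0, regard $(x_t,u_t-\eta_0\sigma_t)$ as a trajectory of the constant plant $\psi_0$ under $\pi^0$. As long as $z_t\in\mathbb Z$, its disturbance is $d_t+O(\bar\eta)$ by (6). For small $\bar\eta$, Assumption 1(a) and induction give $z_t\in\mathbb Z$ throughout this epoch.

For $t\ge t_1$, define

$$g_t=x_t+\eta(t)C^\top\zeta_t-\hat x_t,\qquad x_t^j=\xi_t^j+\rho_t^jg_t,\qquad e_t=\hat x_t-\sum_j\lambda_t^j\xi_t^j,$$

and $z_t^j=(x_t^j,u_t^j)$. Then $v_t=Cg_t$ and $y_t^j=Cx_t^j$. Fix $t\ge t_1$, and assume inductively that $z_s$ and all running $z_s^j$ lie in $\mathbb Z$ for $s<t$. Below, a hat without an index denotes the estimate in use at time $s$.

*Step 1: observer error.* For $t_1\le s<t$, (2) and (9) give

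$$\begin{aligned}g_{s+1}&=Sg_s+d_s+(\psi_s-\hat\psi)z_s+\eta(s+1)C^\top\zeta_{s+1}-\eta(s)\hat AC^\top\zeta_s\\&=Sg_s+d_s+O(\eta(s)).\end{aligned}$$

Since $g_{t_1}=O(1)$ and $S^n=0$, it follows that $g_s=O(1)$ for $s\le t$.

*Step 2: virtual loops.* For a loop of generation $i\ge1$, (10) gives

$$\begin{aligned}x_{s+1}^j&=\hat\psi z_s^j+\rho_s^j(g_{s+1}-Sg_s)+(\rho_{s+1}^j-\rho_s^j)g_{s+1}\\&=\hat\psi_iz_s^j+\rho_s^jd_s+O(\eta_i).\end{aligned}\tag{20}$$

The second line uses $1/N_i\le\eta_i$ and, in epoch $i+1$, $\|\hat\psi_{i+1}-\hat\psi_i\|\le2\eta_i$.

Choose $\kappa_1$ so that the remainder in (20) has norm at most $\kappa_1\eta_ir_D$. The effective disturbance then lies in $(1-\kappa_1\eta_i)\mathbb D\oplus\kappa_1\eta_i\mathbb D=\mathbb D$. Since $\rho^j_{t_i}=0$, the state $x^j$ starts at the initial state of the design. Thus $z^j$ is a trajectory of that design up to time $t$. In particular $z_t^j\in\mathbb Z$, and $z_t^j\in\mathbb Z\ominus\mu\mathbb B$ for a strict loop.

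For generation 0, $x^j_{t_1}=x_{t_1}+O(\bar\eta)$ and $\hat\psi_1=\psi_0+O(\bar\eta)$. By the first line of (20), the loop continues the epoch 0 trajectory of $\psi_0$, with disturbances $d_s+O(\bar\eta)$. For small $\bar\eta$, Assumption 1(a) gives $z_t^j\in\mathbb Z\ominus\mu\mathbb B$. In all cases, $\xi^j_{s+1}=O(1)$ for $s<t$.

*Step 3: tube error.* Let $\bar\rho_s=\sum_j\lambda_s^j\rho_s^j$. Only loops that have completed the ramp (11) have positive weight, so $0\le1-\bar\rho_s\le2\kappa_1\eta(s)$. Also $\sum_j|\lambda_{s+1}^j-\lambda_s^j|\le2\eta(s)$, including at the ends of epochs. With $K=K(\hat\psi)$,

$$e_{s+1}=(\hat A+\hat BK)e_s+\eta(s)\hat B\sigma_s+(1-\bar\rho_s)\hat{\mathcal A}v_s-\sum_j(\lambda_{s+1}^j-\lambda_s^j)\xi_{s+1}^j.$$

The forcing has norm at most $c'\kappa_1\eta(s)$, where $c'$ depends only on the data. Put $M=4c_Kc'\kappa_1/(1-\beta)$. If $\|e_{t_i}\|\le M\eta_i$, then (4) gives

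$$\|e_s\|\le(c_K\beta^{s-t_i}+\tfrac14)M\eta_i,\qquad t_i\le s\le\min\{t,t_{i+1}\}.$$

Take $\bar\eta$ so small that $c_K\beta^{1/\bar\eta}\le1/4$. At $s=t_{i+1}$, the bound is then at most $M\eta_i/2\le M\eta_{i+1}$. Since $e_{t_1}=0$, it follows that $e_t=O(\kappa_1\eta(t))$.

*Step 4: constraints.* With $K$ the gain in use at time $t$,

$$z_t-\sum_j\lambda_t^jz_t^j=\big(e_t+(1-\bar\rho_t)g_t-\eta(t)C^\top\zeta_t,\ \ Ke_t+\eta(t)\sigma_t\big)=O(\kappa_1\eta(t)).$$

The strict loops have total weight at least $\kappa_2\eta(t)$. By convexity, $\sum_j\lambda_t^jz_t^j\in\mathbb Z\ominus\kappa_2\mu\eta(t)\mathbb B$. Choosing $\kappa_2$ as a sufficiently large multiple of $\kappa_1$ gives $z_t\in\mathbb Z$ and closes the induction. All requirements on $\bar\eta$ are upper bounds, so it can be fixed after $\kappa_2$. ∎

*Lemma 4.* Let $\eta=\|\psi-\psi'\|\le\bar\eta$. Take a design for $\psi'$ of cost $\gamma$ and a $\mu$-strict design for $\psi'$. Control the constant plant $\psi$ by (9), (10) and (12), using these two loops, the model $\psi'$ and no random signals. Use the constant weights $1-\kappa_2\eta$ and $\kappa_2\eta$, and the constant gain $\rho=1-\kappa_1\eta$.

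Start each $\xi^j$ at the initial state of its design, and let $x_0=\hat x_0=\sum_j\lambda^j\xi_0^j$. Then $g_0=e_0=0$ and $x^j_0=\xi^j_0$, so Steps 1–4 apply. The result is a design for $\psi$. Since $\ell$ is convex and Lipschitz, its cost is at most $\gamma+O(\kappa_2\eta)$. Taking the infimum and exchanging $\psi$ and $\psi'$ proves the claim for $\eta\le\bar\eta$. For larger distances it follows from the boundedness of $\ell$ on $\mathbb Z$. ∎

## Appendix C. Proof of Lemma 5

Constants may now depend on $\kappa_1,\kappa_2,\bar\eta$, but not on $\Gamma$ or $\omega$. Let $\mathcal F_s$ be generated by the random signals before time $s$. Condition on a history in $\mathcal G_k$ up to time $t_k$, and write $\eta=\eta_k$. By Lemma 3, $z_t\in\mathbb Z$ throughout epoch $k$, for all values of the remaining signals.

*Step 1: effect of the mask.* The claim is that

$$\mathrm E[z_{s+j}\sigma_s^\top\mid\mathcal F_s]=O(\eta),\qquad t_k\le s<t_k+N_k,\quad j\in\mathbb I_0^{2n}.\tag{21}$$

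For $k=0$ this follows from boundedness, since $\eta=\bar\eta$. For $k\ge1$, fix the past, the probes after time $s$, and a vector $\sigma\in\{-1,1\}^m$. Starting from $\Delta x_s=\Delta\hat x_s=0$, define for $s\le t\le s+2n$

$$\Delta u_t=K(\hat\psi_k)\Delta\hat x_t-2\eta\sigma\mathbf 1_{\{t=s\}},\qquad h_t=\eta^{-1}C(\Delta x_t-\Delta\hat x_t),$$

$$\Delta\hat x_{t+1}=\hat A_k\Delta\hat x_t+\hat B_k\Delta u_t,\qquad\Delta x_{t+1}=A_t\Delta x_t+B_t\Delta u_t.$$

These quantities do not depend on the masks, and $\Delta x_t,\Delta\hat x_t,\Delta u_t=O(\eta)$. The difference $\Delta x_t-\Delta\hat x_t$ is driven by $(\psi_t-\hat\psi_k)(\Delta\hat x_t,\Delta u_t)=O(\eta^2)$. Hence $h_t=O(\eta)$.

Compare the run with $\sigma_s=\sigma$ and masks $\zeta_t$ to the run with $\sigma_s=-\sigma$ and masks $\zeta_t-h_t$. By induction on $t$, the two runs have the same $v_t$, hence identical virtual loops, and they differ by exactly $(\Delta x_t,\Delta\hat x_t,\Delta u_t)$. No continuity of the laws is used.

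The stacked masks are uniform on a cube $\mathbb Q$. Translation by $-h$ maps $\mathbb Q\cap(\mathbb Q+h)$ onto $\mathbb Q\cap(\mathbb Q-h)$ and preserves volume. Each of these sets omits a fraction $O(\eta)$ of $\mathbb Q$, and $z_{s+j}$ is bounded on $\mathbb Q$. The means of $z_{s+j}$ given $\sigma_s=\sigma$ and $\sigma_s=-\sigma$ therefore differ by $O(\eta)$. Multiplying this difference by $\sigma^\top/2$ and averaging proves (21).

*Step 2: concentration.* Let $w_t=d_t+(\psi_t-\psi_{t_k})z_t$. For $a\in\{z,w\}$, the term $a_{s+j}\sigma_s^\top$ is bounded and $\mathcal F_{s+2n+1}$-measurable. After its conditional mean given $\mathcal F_s$ is subtracted, the terms with $s$ in one residue class modulo $2n+1$ form a martingale difference sequence.

The Azuma–Hoeffding inequality states that a sum of $N$ martingale differences bounded by $b$ exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2Nb^2)}$. Apply it to each entry, lag and residue class. Outside an event of probability $\delta/(k+3)^2$, every $\langle a\rangle_j$ is within $O(\tau)$ of the average of its conditional means, where

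$$\tau=\sqrt{\Lambda_k/N_k}\le\Gamma^{-1/2}\eta^2.$$

The conditional means of $x_s\sigma_s^\top$ and $d_{s+j}\sigma_s^\top$ vanish, and that of $u_s\sigma_s^\top$ is $\eta I$. The matrices $\psi_t$ are deterministic. Using (6) and (21),

$$\langle x\rangle_0=O(\tau),\quad\langle u\rangle_0=\eta I+O(\tau),\quad\langle u\rangle_j=O(\eta),\quad\langle w\rangle_j=O(\tau+\omega\eta^2).$$

*Step 3: estimation error.* Iterating the identity $\langle x\rangle_{j+1}=A_{t_k}\langle x\rangle_j+B_{t_k}\langle u\rangle_j+\langle w\rangle_j$ gives

$$\mathcal Y_k-H(\psi_{t_k})\mathcal U_k=O(\tau+\omega\eta^2).$$

The net point nearest to $\psi_{t_k}$ satisfies the same bound, and hence so does the minimizer in (8).

The matrix $\mathcal U_k/\eta$ is block triangular with bounded blocks. For large $\Gamma$, its diagonal blocks are within $1/2$ of $I$, so $\mathcal U_k^{-1}=O(1/\eta)$. Assumption 2 now yields

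$$\hat\psi_{k+1}-\psi_{t_k}=O\big((\Gamma^{-1/2}+\omega)\eta\big).$$

Choose $\Gamma$ and $\omega$ so that this has norm at most $\eta/8$. For $t\in\mathbb I_{t_{k+1}}^{t_{k+2}}$, (6) gives

$$\|\hat\psi_{k+1}-\psi_t\|\le\eta_k/8+\omega\eta_k+\omega\eta_{k+1}\le(\tfrac14+3\omega)\eta_{k+1}\le\eta_{k+1}.$$

Thus $\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le\delta/(k+3)^2$. These probabilities sum to less than $\delta$. ∎

## Appendix D. Proof of Theorem 1

Constants may now depend on all tuning constants. Work on $\bigcap_k\mathcal G_k$, which has probability at least $1-\delta$ by Lemma 5. Part 1 follows from Lemma 3.

Let $t$ lie in epoch $k$. Then $\eta_k=O(r_t)$. This is immediate if the second term in the definition of $\eta_k$ attains the maximum. Otherwise $\eta_i=2^{-i}\bar\eta$ for $i\le k$, and summing the epoch lengths gives

$$t+1\le t_{k+1}\le5\Gamma\Lambda_k\eta_k^{-4}.$$

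For $k\ge1$, also $t\ge16^{k-1}$. Hence $\Lambda_k=O(\log(\delta^{-1}\log(t+16)))$, and the claim follows.

In epochs 0 and 1, $\eta_k\ge\bar\eta/2$, so parts 2 and 3 follow from the compactness of $\mathbb Z$. Let $k\ge2$. The strict loops have total weight $O(\eta_k)$. By Lemma 3, $z_t$ is therefore within $O(\eta_k)$ of a convex combination of the trajectories of $\mathcal P_{k-1}$ and $\mathcal P_k$, weighted as their generations. Both $\hat\psi_{k-1}$ and $\hat\psi_k$ are within $O(\eta_k)$ of $\psi_t$. Convexity and Lipschitz continuity of $\ell$, together with Lemma 4, give (14).

For part 3, consider a generation $i\in\{k-1,k\}$ of positive weight, and put $L=\lceil1/\eta_i\rceil\le N_i$. It has run for at least $N_i$ steps. During the last $L$ steps,

$$1-\rho_s^j\le\kappa_1\eta_i+L/N_i=O(\eta_i).$$

By (20), its disturbance on those steps is within $O(\eta_i)$ of $d_s$. Apply (15) with $s=t-L$, and use $\beta_P^L=O(\eta_i)$. The trajectory of $\mathcal P_i$ is then within $O(\eta_k)$ of $z_t^*$, and so is the convex combination. ∎

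## Appendix E. Proof of Theorem 2

Take $\bar\eta\le1/T_0$, so that $t_1>T_0$. Lemma 3 holds surely in epoch 0. Since $F$ is Schur, $\bar x_t$ differs by $O(\bar\eta)$ from the filter state of the trajectory $(x_t,u_t-\eta_0\sigma_t)$ of $\pi^0$. For small $\bar\eta$, Assumption 3 gives $\bar x_t\in\mathbb T$ for $T_0\le t\le t_1$.

Suppose that $t\ge T_0$, that $\bar x_t\in\mathbb T$, and that the constraints have held before $t$. Then $x_t\in\mathbb T\oplus\mathbb E_t\subseteq\mathbb X$. An accepted input lies in $\mathbb U$ and gives $\bar x_{t+1}\in\mathbb T$ by the test. The input $\bar K\bar x_t$ has both properties by (17), because

$$\bar x_{t+1}=\bar A\bar x_t+\bar Bu_t+(\bar A-F)(x_t-\bar x_t).$$

Induction proves sure constraint satisfaction.

Next, consider the run without the test, on $\bigcap_k\mathcal G_k$. For the analysis, attach to each loop the filter state $\bar x^j$ of its design, driven by $z^j$. It lies in $\mathbb T$, and in $\mathbb T\ominus\mu\mathbb B$ for strict loops. By Lemma 3, $\bar e_t=\bar x_t-\sum_j\lambda_t^j\bar x_t^j$ satisfies

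$$\bar e_{t_1}=O(\eta_1),\qquad\bar e_{t+1}=F\bar e_t+O(\kappa_1\eta(t)),$$

with constants independent of the tuning. Step 3 of Appendix B, with $F$ as the stable matrix, gives $\bar e_t=O(\kappa_1\eta(t))$. For large $\kappa_2$, the convexity argument of Step 4 gives $\bar x_t\in\mathbb T$. Thus no input is rejected on this event.

The same estimate, with $\bar e_0=0$, shows that the construction in Lemma 4 produces monitored designs from monitored designs. Hence $J^*_{\mathbb T}$ is Lipschitz, and Appendix D applies. ∎

## Appendix F. Proof of Theorem 3

Suppose such a controller exists. By Fubini's theorem, its guarantee extends to random scenarios independent of its random seed. Below, $c$ denotes absolute constants.

Choose a non-increasing sequence $b_t\in(0,1]$ with $b_{t+1}\ge b_t/2$, such that for each $t$ either $b_t=1$ or $b_t\ge\varepsilon_{t+1}$. In (a) and (b), let it equal the stated bound on $\varepsilon_t$ for all large $t$. In (c), let it tend to zero. Always take $d_t^{(2)}=d_t^{(3)}=1$. By (18), (19) and $|u_t|\le4$, success implies

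$$|u_t|\le a_{t+1}+16b_t.\tag{22}$$

*Step 1: scenarios.* Let $\varphi\ge0$ be a tent function supported on $[1/3,2/3]$, scaled so that $f=\varphi^3$ is a probability density. Put

$$\gamma_t=b_t^8/2,\qquad p_t=(1-\gamma_t)f+\gamma_t\mathbf 1_{[0,1]}.$$

Under the reference measure $\mathsf P$, let $a_t=0$ and $d_t^{(1)}=w_{t+1}$, where the $w_{t+1}$ are independent with densities $p_t$.

For a large time $T$, define an alternative $\mathsf Q_T$ with $\Delta=100b_T$, as follows.

- In (a) and (c), put $W=T$ and $a_t=\Delta$ for all $t$.
- In (b), put $W=\lceil\Delta\nu^{-1}\log((T+3)/\delta)\rceil$. Let $a_t=0$ up to time $T-W$, increase it linearly to $\Delta$ at time $T$, and keep it constant afterward. This satisfies (3).

Let $w_0=0$, and let the $w_{t+1}$ be independent, with density $p_t$ for $t<T-W$ and density $f$ for $T-W\le t<T$. Set $d_t^{(1)}=w_{t+1}-a_tw_t$ for $t<T$, and $d_t^{(1)}=1$ afterward. By taking $T$ large and $\theta$ small, $b_T$ can be assumed smaller than any absolute constant. In particular, these scenarios are admissible.

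*Step 2: a forced reaction.* Let $E_T$ be the event that (22), with the parameter path of $\mathsf Q_T$, holds for all $t\le T$, and that $u_T<-17b_T$.

Under $\mathsf Q_T$, the variable $s_t=x_t^{(1)}-w_t$ obeys $s_0=0$ and $s_{t+1}=a_ts_t+u_t$ for $t<T$. Inequality (22) gives $|u_t|\le116b_t$, and hence

$$|s_t|\le116\,b_t\sum_{j\ge0}4^{-j}2^{j+1}=464\,b_t,\qquad t\le T.\tag{23}$$

Thus $x_T^{(1)}\ge1/4$. Success at time $T+1$ requires $\Delta x_T^{(1)}+u_T\le\Delta/16+b_T$, so $u_T\le-17.75\,b_T$. Therefore $\mathsf Q_T(E_T)\ge p$.

*Step 3: available information.* Clip the applied inputs to the bounds (22) used in $E_T$, and read $E_T$ as an event about the proposed inputs. This changes neither $\mathsf P(E_T)$ nor $\mathsf Q_T(E_T)$, and it makes (23) hold surely. Let $D_T$ be the relative entropy of $\mathsf Q_T$ with respect to $\mathsf P$ for the seed and the observations up to time $T$, under this clipped controller.

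Given the seed and the past, $x_{t+1}^{(1)}-u_t$ has density $p_t$ under $\mathsf P$, and the other coordinates are determined. Under $\mathsf Q_T$, the density is the same for $t<T-W$. For $T-W\le t<T$ it is $f(\cdot-h)$, where $h=a_ts_t$ and $|h|\le c\,b_Tb_t\le1/3$. On $[0,1]$,

$$|f(\cdot-h)-p_t|\le c\,(|h|\varphi^2+|h|^3+\gamma_t),\qquad p_t\ge\max\{\varphi^3/2,\gamma_t\}.$$

The $\chi^2$ divergence, which bounds the relative entropy, is thus at most $c(h^2+h^6/\gamma_t+\gamma_t)$. Since $h^4\le c\gamma_t$, the chain rule gives

$$D_T\le c\sum_{t=T-W}^{T-1}(b_T^2b_t^2+b_t^8).\tag{24}$$

*Step 4: contradiction.* In (c), $\mathsf Q_T(E_T)=1$ and $D_T<\infty$ imply $\mathsf P(E_T)>0$. But success under $\mathsf P$ requires $|u_T|\le16b_T$, which $E_T$ excludes. This proves (c).

Take $T_k=10^{10k}$ in (a) and $T_k=k^2$ in (b). For all sufficiently large $j<k$, the path of $\mathsf Q_{T_k}$ satisfies $a_{T_j+1}\le b_{T_j}$. In (a), this holds because $b_{T_{j+1}}/b_{T_j}\to10^{-5/2}<1/100$. In (b), the ramp has not yet started at time $T_j+1$.

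Consequently, $E_{T_k}$ implies $|u_{T_j}|\le17b_{T_j}$, so these events are pairwise disjoint. Their $\mathsf P$-probabilities are summable, and hence $\mathsf P(E_{T_k})\le1/k$ for infinitely many $k$. For those $k$, the data processing inequality yields

$$D_{T_k}\ge\mathsf Q_{T_k}(E_{T_k})\log\frac1{\mathsf P(E_{T_k})}-\log2\ge\tfrac12\log k-\log2.\tag{25}$$

In (a), $\sum_tb_t^8<\infty$ and $\sum_{t<T}b_t^2\le2\theta^2\sqrt{T\log\log T}+O(1)$. So (24) gives $D_{T_k}\le c\theta^4\log k+O(1)$. In (b), it gives $D_{T_k}\le cW\theta^4\nu^{4/5}\le c\theta^5\log k+O(1)$. The $O(1)$ terms do not depend on $k$, so both bounds contradict (25) for small $\theta$.

The benchmark entered only through (19), so the proof also covers $J^*_{\mathbb T}$. ∎
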